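# A Parity Law for Rerooting Pairwise Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rowland and Weller [10] showed that for every $r\neq3$, rerooting a binary graphical model can turn a loose Sherali-Adams relaxation $\mathbb L_r$ into a tight one. Their examples have $r+1$ variables and potentials whose order grows with $r$. We ask what a root is worth when the model is pairwise, and find that the answer depends on the parity of $r$. For every odd $r\ge3$, $\mathbb L_r$ is already tight for all pairwise models on $r+1$ variables without singleton potentials. This determines the Sherali-Adams rank of the cut polytope on $N\ge3$ vertices: it is $N$ for odd $N$ and $N-1$ for even $N$. The proof uses the cycle lemma to decompose the positive part of an arbitrary linear form. We also determine, for pairwise marginals on complete graphs, which inclusions between rooted and uprooted relaxations are strict. Finally, rerooting changes the $\mathbb L_r$ bound of a pairwise model of any size by a factor of at most $(r+1)/(r-1)$. This is sharp for even $r$, and sharp up to $O(r^{-2})$ for odd $r$.

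## 1 Introduction

Finding a most probable configuration of a discrete graphical model (MAP inference) is intractable in general. A standard approach optimizes over the Sherali-Adams relaxation $\mathbb L_r$ [11], which asks only for consistent distributions on clusters of $r$ variables. Since the cost grows exponentially with $r$, one wants to know the least $r$ for which the relaxation is tight.

Rerooting [14; 10] replaces a model by an equivalent one, and can save a level of this hierarchy. Rowland and Weller [10, Theorem 21] exhibit the saving for every $r\neq3$. Each of their examples has $r+1$ variables and a score that is unchanged when all variables are flipped. The original root of such a model interacts with nothing. Any other root leaves only $r$ interacting variables, and so makes $\mathbb L_r$ tight. For $r\geq4$, however, the examples use potentials of order $r$ or $r-1$.

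Here we ask whether this saving is available to pairwise models, and how much their bounds can depend on the root. Our contributions are as follows.

- In §4, we show that the positive part of any linear form in an odd number $m\ge3$ of spins is a sum of nonnegative functions of $m-1$ spins.
- In §5, we deduce our main result, a parity law. For pairwise models the saving above occurs exactly when $r$ is even. When $r$ is odd, $\mathbb L_r$ is tight without rerooting, whatever the edge weights. We obtain the exact rank of the cut polytope, and a tightness condition for models of unbounded size.
- In §6.1, we identify every equality between adjacent rooted and uprooted relaxations of a complete pairwise model. Apart from those involving the triplet polytope $\mathbb L_3$, there is exactly one infinite family.
- In §6.2, we bound the ratio between the values of any two rerootings, and give matching or nearly matching examples.

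### 1.1 Background and discussion of theoretical contributions

The triangle inequalities describe the cut polytope on four vertices [1; 3]. This fact underlies Weller's theorem that $\mathbb L_3$ has the same value for all rerootings of a pairwise model [14]. The results of [10] suggest that it is an accident of low dimension. Theorem 5 shows that it has an analogue for every even number of vertices, although no description of the facets of these cut polytopes is known in general.

For the semidefinite Lasserre hierarchy, the rank of the cut polytope on $N$ vertices is $\lceil N/2\rceil$. The lower bound is due to Laurent [7] and the upper bound to Fawzi, Saunderson and Parrilo [5]. For the Sherali-Adams hierarchy, with level measured by cluster size, level $N$ is trivially tight, and it can be necessary (see Park and Hong [8] for the dual, Handelman, form). The usual obstruction is an odd clique. For even $N$ this leaves the two possibilities $N-1$ and $N$, and we know of no earlier result deciding between them in general.

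The standard sufficient condition for tightness of $\mathbb L_r$ is treewidth at most $r-1$ [13]. Conditions beyond treewidth are known for $\mathbb L_3$ [1; 14] and have been studied for $\mathbb L_4$ [9]. Theorem 8 gives one at every odd level.

We use three existing ideas. Lemma 15 is a real-valued form of the cycle lemma of Dvoretzky and Motzkin [4; 12]. Our fractional points are exchangeable solutions of the kind used for knapsack and MAXCUT lower bounds [6; 7]. The averaging step in Theorem 14 is related to the Bernstein approximation arguments of [2]. The main new ingredient is Theorem 4.

## 2 Graphical models and their rerootings

We consider models on variables $V=\{1,\dots,n\}$, written as spins $s_i\in\{-1,1\}$. Up to an additive constant, a pure $k$-potential of [10] is a multiple of $s_U=\prod_{i\in U}s_i$ with $|U|=k$. We drop constants, so that every score has mean zero under the uniform distribution. A *pairwise* model has
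$$\operatorname{score}(s)=\sum_{i\in V}J_{0i}s_i+\sum_{1\le i<j\le n}J_{ij}s_is_j .$$
A model of any order is *zero-field* if $\operatorname{score}(-s)=\operatorname{score}(s)$. For a pairwise model this means that all $J_{0i}$ vanish, and MAP inference is then MAXCUT with real weights.

**Definition 1 (Uprooting and rerooting [14; 10]).** The *uprooted* model $M^+$ has variables $V^+=V\cup\{0\}$ and score $\operatorname{score}^+(s_0,s)=\operatorname{score}(s_0s)$. For $i\in V^+$, the *rerooted* model $M_i$ is $M^+$ with $s_i$ clamped to $1$.

Thus $M_0=M$, the model $M^+$ is zero-field, and all these models have the same maximum score. If $M$ is pairwise, so are the others.

## 3 Sherali-Adams relaxations

A *pseudomarginal* $\mu$ on a family of clusters assigns a distribution to each cluster, with any two agreeing on their intersection. It gives a well-defined moment to each $s_U$ with $U$ inside a cluster. Hence it defines a linear functional $\mathbb E_\mu$ on sums of cluster functions. This functional is nonnegative on each nonnegative function of a single cluster.

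**Definition 2 (Rooted and uprooted relaxations).** Let $r\ge2$.

- $\mathbb L_r$ consists of the pseudomarginals on all $U\subseteq V$ with $|U|\le r$.
- $\widetilde{\mathbb L}_r$ consists of the flipping-invariant pseudomarginals on all $U\subseteq V^+$ with $|U|\le r$.
- $\widetilde{\mathbb L}^i_{r+1}$ consists of the flipping-invariant pseudomarginals on all $U\subseteq V^+$ with $|U\setminus\{i\}|\le r$.

We write $\mathrm{LP}_r(M)$ and $\widetilde{\mathrm{LP}}_r(M^+)$ for the maximum expected scores over $\mathbb L_r$ and $\widetilde{\mathbb L}_r$. A relaxation is *tight* if its value is the maximum score.

The substitution $s_j\mapsto s_is_j$ identifies $\widetilde{\mathbb L}^i_{r+1}$ with $\mathbb L_r$ for $M_i$, preserving scores [10, Theorem 17]. Therefore
$$\widetilde{\mathrm{LP}}_{r+1}(M^+)\le \mathrm{LP}_r(M_i)\le\widetilde{\mathrm{LP}}_r(M^+)\qquad\text{for all } i\in V^+. \tag{1}$$

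We shall use two elementary facts. First, placing the same exchangeable distribution on every $r$-subset gives a point of $\mathbb L_r$. Second, adding variables that occur in no potential changes none of the values in (1), since a pseudomarginal can be extended by independent uniform spins.

## 4 Rectified potentials

Write $a_+=\max(a,0)$. When a variable of a pairwise model is not set optimally given its neighbors, the loss is the positive part of a linear form. This motivates the following definition.

**Definition 3.** A *rectified $m$-potential* is a function $x\mapsto(h_1x_1+\dots+h_mx_m)_+$ on $\{-1,1\}^m$, with $h\in\mathbb R^m$.

**Theorem 4 (Odd rectified potentials split).** *Let $m\ge3$ be odd and $h\in\mathbb R^m$. There are functions $g_1,\dots,g_m\ge0$ on $\{-1,1\}^m$, with $g_k$ independent of $x_k$, such that*
$$(h\cdot x)_+=\sum_{k=1}^m g_k(x).$$

The content of the theorem is that the $g_k$ can be taken nonnegative. A signed decomposition exists simply because $|h\cdot x|$ is even, so that its coefficient of degree $m$ vanishes.

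The proof is in the Appendix §8.1. We regard $g_k(x)$ as a weight on the edge of the cube at $x$ in direction $k$, and seek a fractional matching of the halfspace $h\cdot x>0$ with prescribed degrees. A natural first choice of weights is wrong only at the boundary of the halfspace, where the errors occur in opposite pairs at distance $m-1$. As $m-1$ is even, each pair can be cancelled along alternating paths. One application of the cycle lemma supplies the paths, and a second shows that no edge weight becomes negative.

## 5 A parity law for tightness

**Theorem 5 (Odd levels need no root).** *Let $r\ge3$ be odd. Then $\mathbb L_r$ is tight for every zero-field pairwise model on $r+1$ variables.*

*Proof.* Choose a variable $v$ and let $\ell_v=\sum_{j\ne v}J_{vj}s_j$. Since $s_v\ell_v=|\ell_v|-2(-s_v\ell_v)_+$,
$$\operatorname{score}(s)=\max_{s_v}\operatorname{score}(s)-2(-s_v\ell_v)_+ . \tag{2}$$
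Let $\mu\in\mathbb L_r$. The first term on the right involves $r$ variables, so its expectation under $\mu$ is at most the maximum score. Apply Theorem 4 with $m=r$ and $x_j=-s_vs_j$. It writes $(-s_v\ell_v)_+$ as a sum of nonnegative functions, each involving $s_v$ and $r-1$ other variables. Hence $\mathbb E_\mu(-s_v\ell_v)_+\ge0$. ∎

By the separating hyperplane theorem, there is an equivalent probabilistic statement. *If $N\ge4$ is even, then the pair correlations of any consistent family of distributions on the $(N-1)$-subsets of $N$ spins are the pair correlations of a joint distribution.*

Even levels behave differently, as the standard clique example shows.

**Proposition 6 (Even levels).** *Let $r\geq 2$ be even, and let $M$ have $r+1$ variables and score $-\sum_{i<j}s_is_j$. Its maximum score is $r/2$, and*
$$\mathrm{LP}_r(M_1)=\frac r2,\qquad \mathrm{LP}_r(M_0)\ge\frac r2\cdot\frac{r+1}{r-1}.$$

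*Proof.* The score is $(r+1-S^2)/2$, where $S=\sum_is_i$ is odd. In $M_1$ only $r$ variables interact, so $\mathbb L_r$ is tight. For $M_0$, give each $r$-subset the uniform distribution on configurations with sum $0$. Every pair then has correlation $-1/(r-1)$. ∎

**Corollary 7 (Rank of the cut polytope).** *For $N\ge3$, the least $r$ such that $\mathbb L_r$ is tight for all zero-field pairwise models on $N$ variables is $N$ if $N$ is odd, and $N-1$ if $N$ is even.*

*Proof.* Level $N$ is always tight, and Theorem 5 gives level $N-1$ for even $N$. For the lower bounds, apply Proposition 6 to a largest subset of the variables of odd size. ∎

The argument for Theorem 5 is local, so it applies to many variables at once. This and the remaining results of the section are proved in the Appendix §8.2.

**Theorem 8 (Hidden variables).** *Let $r\ge3$ be odd. Consider a zero-field pairwise model whose graph has an independent set $H$ of vertices of degree at most $r$. Suppose that making the neighborhood of each vertex of $H$ a clique, and deleting $H$, leaves a graph of treewidth at most $r-1$. Then $\mathbb L_r$ is tight.*

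For example, take a zero-field Boltzmann machine with $r$ visible units and any number of mutually nonadjacent hidden units. The treewidth bound in general asks for $\mathbb L_{r+1}$, but $\mathbb L_r$ suffices when $r\geq3$ is odd.

### 5.1 The hypotheses are needed

Singleton potentials destroy Theorem 5, and they make the root matter at every odd level above three.

**Proposition 9 (Singleton potentials).** *Let $r\ge5$ be odd. Let $M$ be the pairwise model on $r+1$ variables with score $r+9-(S-2)(S-4)$, where $S=\sum_is_i$. Its maximum score is $r+9$, and*
$$\mathrm{LP}_r(M_1)=r+9,\qquad \mathrm{LP}_r(M_0)\ge r+9+\frac{2(r^2-9)}{r(r-1)}.$$

**Proposition 10 (Higher order, and treewidth alone).** *For every odd $r\ge5$, $\mathbb L_r$ fails to be tight for*

1. *a zero-field model of order $4$ on $r+1$ variables, and*
2. *a zero-field pairwise model of treewidth $r$.*

So the order $r-1$ in the odd examples of [10, Theorem 21] can be lowered to $4$ for every odd $r\geq5$. Zero-field models contain only potentials of even order, so by Theorem 5 it can be lowered no further.

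## 6 The impact of rerooting on pairwise models

The results of this section are proved in the Appendix §8.3.

### 6.1 Which inclusions are strict

In this subsection we project each relaxation onto its singleton and pair marginals, or equivalently onto the pair correlations on $V^+$. Let $\mathbb U_r$ be the projection of $\widetilde{\mathbb L}_{r+1}$. This is the polytope left unnamed in [10, diagram (4)], where it is asked which of the inclusions
$$\mathbb L_{r+1}\subseteq\mathbb U_r\subseteq\mathbb L_r$$
are strict. We first recover the known behavior of triplets [3; 14].

**Lemma 11.** *For any number of variables, $\widetilde{\mathbb L}_3$ and $\widetilde{\mathbb L}_4$ have the same pair correlations.*

The proof explains why $r=3$ is special. For any odd $r\geq3$, Theorem 5 realizes the pair correlations on each $(r+1)$-cluster separately. For $r=3$ these realizations automatically agree on overlaps. For $r\ge5$ their fourth moments can conflict.

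**Theorem 12 (All equalities).** *For pairwise marginals on the complete graph with $n$ variables, and $2\le r\le n-1$:*

1. *$\mathbb U_r=\mathbb L_r$ if and only if $r=3$.*
2. *$\mathbb L_{r+1}=\mathbb U_r$ if and only if $r=2$, or $r$ is even and $n=r+1$.*

The infinite family has a direct interpretation. Every $n$-subset of $V^+$ contains at least one of any two given roots. So for odd $n$, imposing the constraints of $\mathbb L_{n-1}$ at two roots, on the same pseudomarginal, is exact for every pairwise model, including those with singleton potentials. By Proposition 6, imposing them only at the original root is not enough.

### 6.2 The value of a root

Because scores have mean zero, $\mathrm{LP}_r(M)$ bounds the advantage of the best configuration over a uniformly random one. It is positive unless the score is identically zero.

**Definition 13.** Let $\rho_r$ be the supremum of $\mathrm{LP}_r(M_j)/\mathrm{LP}_r(M_i)$ over all nonzero pairwise models, of any size, and all roots $i,j\in V^+$.

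**Theorem 14 (Worst root against best root).** *For even $r\geq2$,*
$$\rho_r=\frac{r+1}{r-1}.$$
*Also $\rho_3=1$, and for odd $r\ge5$,*
$$1+\frac{2}{r-1}\cdot\frac{r^2-9}{r(r+9)}\ \le\ \rho_r\ \le\ 1+\frac2{r-1}.$$
*In particular, $\rho_r=1+2/r+O(r^{-2})$.*

The case $r=3$ is Weller's theorem [14].

## 7 Conclusion

The exactness of triplet consistency on four zero-field spins extends to every odd level of the Sherali-Adams hierarchy, provided the model is pairwise. This gives the rank of the cut polytope for every number of vertices. It also accounts for every equality in Theorem 12 that does not involve $\mathbb L_3$. For larger models the root can matter at every level other than three, but its relative effect is at most about $2/r$.

Two questions remain open. We have not determined $\rho_r$ exactly for odd $r\ge5$. We also do not know whether, for odd $N$, the clique inequality of Proposition 6 and its switchings are the only facets of the cut polytope that $\mathbb L_{N-1}$ misses. This holds for $N=3$ and $N=5$ [3].

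## References

[1] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

[2] E. de Klerk and M. Laurent. Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. *SIAM Journal on Optimization*, 20(6):3104–3120, 2010.

[3] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[4] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14:305–313, 1947.

[5] H. Fawzi, J. Saunderson, and P. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Mathematical Programming*, 160:149–191, 2016.

[6] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.

[7] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28(4):871–883, 2003.

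[8] M.-J. Park and S.-P. Hong. Rank of Handelman hierarchy for Max-Cut. *Operations Research Letters*, 39(5):323–328, 2011.

[9] M. Rowland, A. Pacchiano, and A. Weller. Conditions beyond treewidth for tightness of higher-order LP relaxations. In *AISTATS*, 2017.

[10] M. Rowland and A. Weller. Uprooting and rerooting higher-order graphical models. In *NIPS*, 2017.

[11] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[12] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[13] M. Wainwright and M. Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, UC Berkeley, 2004.

[14] A. Weller. Uprooting and rerooting graphical models. In *ICML*, 2016.

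# APPENDIX: A Parity Law for Rerooting Pairwise Graphical Models

The proofs are arranged as follows:

- §8.1 proves the decomposition of rectified potentials.
- §8.2 proves the remaining results on tightness.
- §8.3 proves the results on inclusions and on the value of a root.

## 8 Proofs of results from the main paper

### 8.1 Proofs of results from §4: Rectified potentials

**Lemma 15 (Cycle lemma).** *Let $(a_n)_{n\in\mathbb Z}$ be real with period $d$, and suppose that $a_1+\dots+a_d=L>0$. Let $W_n-W_{n-1}=a_n$, and put*
$$\lambda_n=\min_{1\le j\le d}(W_n-W_{n-j}),\qquad I_n=(W_n-\lambda_n,\,W_n],$$
*where $I_n$ is empty if $\lambda_n\le0$. Then $I_1,\dots,I_d$ tile the circle $\mathbb R/L\mathbb Z$. In particular, $\sum_{n=1}^d(\lambda_n)_+=L$.*

*Proof.* Since $W_{j-d}<W_j$ for all $j$, we have $W_n-\lambda_n=\max_{j<n}W_j$. So $\theta\in I_n$ exactly when $n$ is the first index with $W_n\ge\theta$. Such an index exists because $W_n\to\pm\infty$ as $n\to\pm\infty$. Thus the intervals $I_n$ partition $\mathbb R$, and $I_{n+d}=I_n+L$. ∎

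For $\theta\in I_n$, call $W_n-\theta$ the *overshoot* at $\theta$. It is well defined on the circle.

**Theorem 4.** For odd $m\ge3$, every rectified $m$-potential is a sum of nonnegative functions, each independent of one variable.

*Proof.* The functions with such a decomposition form the cone generated by the indicators of the edges of the cube, each edge viewed as a pair of vertices. This cone is closed, and invariant under flipping coordinates. So we may assume that all $h_i>0$ and that $\ell(x)=h\cdot x$ vanishes at no vertex.

Let $P=\{x:\ell(x)>0\}$. An edge is *internal* if both ends are in $P$, and *crossing* if exactly one is. Let $b(e)$ be the average of $\ell$ over the two ends of $e$. Then
$$\sum_{e\ni x}b(e)=\sum_{k=1}^m\big(\ell(x)-h_kx_k\big)=(m-1)\,\ell(x). \tag{3}$$
We construct nonnegative weights on the internal edges alone whose sum at each $x\in P$ is also $(m-1)\ell(x)$.

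**Step 1: pairing the crossing edges.** Consider a crossing edge in direction $i$ with end $p\in P$ and $b$-value $t$. Then $p_i=1$, $\ell(p)=h_i+t$ and $|t|<h_i$. Let $q$ be obtained from $p$ by flipping every coordinate except $i$. Then $\ell(q)=h_i-t>0$, and the edge at $q$ in direction $i$ is crossing with $b$-value $-t$.

This pairs the crossing edges of nonzero $b$-value. We label each pair by $(p,i)$, choosing $p$ so that $t>0$.

**Step 2: joining each pair by weighted paths.** Fix a pair $(p,i)$. Flipping the coordinates other than $i$ in some order gives a path $\gamma=(z_0,\dots,z_{m-1})$ from $z_0=p$ to $z_{m-1}=q$. Give it weight
$$w(\gamma)=\Big(\min_{0\le n<m-1}\ell(z_n)-\ell(q)\Big)_+ .$$
A path of positive weight lies in $P$, since $\ell(q)>0$.

Flipping coordinate $j$ lowers $\ell$ by $2h_jp_j$, and these $m-1$ numbers sum to $2t$. The differences $\ell(z_n)-\ell(q)$ are their sums over the nonempty final segments of the order. By Lemma 15, the weights of the $m-1$ cyclic rotations of any order therefore sum to $2t$. There are $(m-2)!$ cyclic orders, so with $K=2(m-2)!$,
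$$\sum_{\gamma\text{ for }(p,i)}w(\gamma)=Kt. \tag{4}$$

**Step 3: bounding the load on an edge.** We claim that for every internal edge $e$, summing over the paths of all pairs,
$$\sum_{\gamma\ni e}w(\gamma)\le K\,b(e). \tag{5}$$

Let $e$ have direction $k$, and write $b=b(e)$. Its ends $x^+,x^-$ satisfy $\ell(x^\pm)=b\pm h_k$, and they share coordinates $x_j$ for $j\ne k$. The $m-1$ numbers $2h_jx_j$, $j\ne k$, sum to $2b>0$. For each of the $(m-2)!$ cyclic orders of these coordinates, fix partial sums $W_n$ as in Lemma 15. This gives $(m-2)!$ tiled circles of length $2b$, with total length $Kb$. We prove (5) by assigning to each path through $e$ an arc of length $w(\gamma)$, with different paths receiving disjoint arcs.

*Encoding a path.* Let $\gamma$ pass through $e$, belong to the pair $(p,i)$ and have weight $w>0$. Put $\delta=\ell(q)>0$. Every vertex $z\ne q$ of $\gamma$ satisfies $\ell(z)\ge\delta+w$.

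Suppose that $\gamma$ traverses $e$ from $x^\varepsilon$ to $x^{-\varepsilon}$, where $\varepsilon\in\{+,-\}$. Let $F$ list the coordinates flipped on walking backward from $x^\varepsilon$ to $p$. Let $G$ list those flipped on walking forward from $x^{-\varepsilon}$ to $q$. Either list may be empty. Given $e$, the data $(\varepsilon,F,i,G)$ determine $\gamma$.

The concatenation $(F,i,G)$ lists each coordinate other than $k$ once, so it is one period of exactly one of our cyclic orders. Say that it occupies positions $\alpha+1,\dots,\alpha+m-1$, with $i$ at position $\beta$.

*Two long intervals.* By the sum of a segment we mean the sum of its numbers $2h_jx_j$.

- Flipping a nonempty final segment of $(F,i)$ takes some vertex $z\ne q$ of $\gamma$ to $-q$. Its sum is therefore $\ell(z)+\delta\ge w+2\delta$.
- Flipping a nonempty final segment of $G$ takes some vertex $z\ne q$ of $\gamma$ to $q$. Its sum is therefore $\ell(z)-\delta\ge w$.

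A run of at most $m-1$ terms ending at position $\beta$ is a segment of the first kind, possibly preceded by one of the second. A run of at most $m-1$ terms ending at position $\alpha$ also consists of one or two such segments. Hence
$$\lambda_\beta\ge w+2\delta,\qquad\lambda_\alpha\ge w .$$
Taking the whole of $(F,i)$, for which $z=x^\varepsilon$, also gives $W_\beta-W_\alpha=b+\varepsilon h_k+\delta$.

*The arc.* For $0\le u<w$, define
$$A_u=W_\alpha-u\in I_\alpha,\qquad B_u=W_\beta-\delta-u\in I_\beta .$$
Their overshoots are $u$ and $u+\delta$ respectively, and $B_u-A_u=b+\varepsilon h_k$. Put $c=b+h_k$. Modulo $2b$, we have
$$B_u=A_u+c\ \text{ if }\varepsilon=+,\qquad A_u=B_u+c\ \text{ if }\varepsilon=-.$$
Assign to $\gamma$ the arc $\{A_u:0\le u<w\}$ if $\varepsilon=+$, and the arc $\{B_u:0\le u<w\}$ if $\varepsilon=-$. It lies within one tile and has length $w$.

*Decoding.* Suppose that we know the circle and a point $\theta$ of the assigned arc. The points $\theta$ and $\theta+c$ are $A_u$ and $B_u$ in some order, and $B_u$ is the one with the strictly larger overshoot. This determines $\varepsilon$. The tiles containing the two points then determine $\alpha$ and $\beta$ modulo $m-1$. Since $\alpha<\beta\le\alpha+m-1$, these determine $F$, $i$ and $G$. (The case $\alpha\equiv\beta$ is the one in which $G$ is empty.) So $\theta$ determines $\gamma$, the arcs are disjoint, and (5) follows.

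**Step 4: correcting the weights.** For an edge $e$ of a path $\gamma$, let $\sigma(\gamma,e)=1$ if $e$ is in an odd position counting from $p$, and $\sigma(\gamma,e)=-1$ otherwise. For each internal edge, set
$$g(e)=b(e)+\frac1K\sum_{\gamma\ni e}\sigma(\gamma,e)\,w(\gamma).$$
By (5), $g(e)\ge0$.

Each path has an even number $m-1$ of edges. Its signs therefore sum to $1$ at $p$, to $-1$ at $q$ and to $0$ at every other vertex. By (4), the paths of the pair $(p,i)$ together add $t$ to the sum at $p$ and $-t$ to the sum at $q$. These are exactly the $b$-values of the two crossing edges of the pair. So (3) gives, for every $x\in P$,
$$\sum_{e\ni x,\ e\text{ internal}}g(e)=\sum_{e\ni x}b(e)=(m-1)\,\ell(x).$$
Set $g(e)=0$ on all other edges. Let $g_k(x)=g(e)/(m-1)$, where $e$ is the edge at $x$ in direction $k$. Then $g_k\ge0$ is independent of $x_k$, and $\sum_kg_k=\ell_+$. ∎

### 8.2 Proofs of results from §5: A parity law for tightness

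**Theorem 8 (Hidden variables).**

*Proof.* For $v\in H$, let $\ell_v=\sum_jJ_{vj}s_j$. Let $\operatorname{score}'$ be the maximum of the score over the variables in $H$. As $H$ is independent, $\operatorname{score}'$ is obtained by replacing each $s_v\ell_v$ with $|\ell_v|$. As in (2),
$$\operatorname{score}=\operatorname{score}'-2\sum_{v\in H}(-s_v\ell_v)_+ .$$

Let $\mu\in\mathbb L_r$. Then $\mathbb E_\mu(-s_v\ell_v)_+\ge0$ for each $v\in H$. If $v$ has degree less than $r$, this holds because the function lies in one cluster. If $v$ has degree $r$, it follows from Theorem 4.

Each potential of $\operatorname{score}'$ is supported on a clique of the reduced graph. Hence it lies in a bag of a tree decomposition whose bags have size at most $r$. The distributions of $\mu$ on these bags glue along the tree to a joint distribution. So $\mathbb E_\mu\operatorname{score}'\le\max\operatorname{score}'=\max\operatorname{score}$. ∎

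**Proposition 9 (Singleton potentials).**

*Proof.* Since $S$ is even, $(S-2)(S-4)$ has minimum $0$. Its uniform mean is $r+9$. So the score has mean zero and maximum $r+9$.

*Root $0$.* Give each $r$-subset the uniform distribution on configurations with sum $3$. Then $\mathbb E_\mu s_i=3/r$ and $\mathbb E_\mu s_is_j=(9-r)/(r(r-1))$, so
$$\mathbb E_\mu\big[S^2-6S+8\big]=\frac{8(r+1)}{r-1}-\frac{18(r+1)}r+8=-\frac{2(r^2-9)}{r(r-1)}. \tag{6}$$

*Root $1$.* The uprooted score is $r+9-f$, where $f=S^2-6s_0S+8$. The maximal clusters of $\widetilde{\mathbb L}^1_{r+1}$ are the sets $V^+\setminus\{j\}$ with $j\ne1$. It suffices to write $f$ as a sum of nonnegative functions of these clusters.

Put $z_j=-s_0s_j$ and $Z=\sum_{j=1}^{r+1}z_j$. For $2\le j\le r+1$, let
$$u_j=\frac{Z-z_1-z_j}{r-1}+\frac{z_1}r .$$
Then $u_j$ is independent of $s_j$, and $\sum_ju_j=Z$. Since $Z-z_1-z_j$ is even, $u_j$ has the sign of the odd number $Z-z_j$. So all $u_j$ are positive if $Z\ge2$, and all are negative if $Z\le-2$.

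If $Z=0$, the positive terms are those with $z_j=-1$. When $z_1=1$, there are $(r+1)/2$ of them, each equal to $1/r$. When $z_1=-1$, there are $(r-1)/2$, each equal to $2/(r-1)-1/r$. In both cases they sum to $(r+1)/(2r)$. Therefore
$$\sum_{j=2}^{r+1}(u_j)_+=Z_++\frac{r+1}{2r}\,\mathbf 1[S=0].$$
Since $f=(|S|-2)(|S|-4)+12Z_+$, we obtain
$$f=\Big[(|S|-2)(|S|-4)-\frac{6(r+1)}r\,\mathbf 1[S=0]\Big]+12\sum_{j=2}^{r+1}(u_j)_+ .$$
The bracket is independent of $s_0$, and it is nonnegative because $6(r+1)/r\le8$. ∎

**Proposition 10 (Higher order, and treewidth alone).**

*Proof.* In each case we give an even function $f\ge0$ and a point $\mu\in\mathbb L_r$ with $\mathbb E_\mu f<0$. The model's score is the uniform mean of $f$, minus $f$. Let $S=s_1+\dots+s_{r+1}$, which is even.

1\. Take $f=(S^2-4)(S^2-16)\ge0$. Consider the signed measure with mass $1$ on each configuration with $|S|=2$, mass $-1$ on each with $S=0$, and no other mass. Its sum over the two ends of any edge of the cube is $0$ or $1$, and the value $1$ occurs. So its marginals on $r$ variables are nonnegative and its total mass is positive. Normalizing gives $\mu\in\mathbb L_r$. As $f$ vanishes at $|S|=2$ and equals $64$ at $S=0$, we have $\mathbb E_\mu f<0$.

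2\. Add spins $y_1,\dots,y_{r+1}$ and take
$$f=S^2+8-\frac6r\sum_{j=1}^{r+1}y_j(S-s_j).$$
The graph is $K_{r+1}$ with one new vertex attached to each $r$-clique, so it has treewidth $r$. The minimum of $f$ over $y$ is $(|S|-2)(|S|-4)$ if $S\ne0$, and $8-6(r+1)/r$ if $S=0$. Thus $f\ge0$.

Uproot the pseudomarginal used in (6) to a point of $\widetilde{\mathbb L}^0_{r+1}$, and set every $y_j=s_0$. This defines a point of $\mathbb L_r$ for the new model. Under the substitution, $f$ becomes $S^2-6s_0S+8$, whose expectation is negative by (6). ∎

### 8.3 Proofs of results from §6: The impact of rerooting on pairwise models

**Lemma 11.**

*Proof.* Let $\mu\in\widetilde{\mathbb L}_3$. By Theorem 5 with $r=3$, its pair correlations on each $4$-set come from a distribution, which we may symmetrize under flipping. Two distinct $4$-sets meet in at most three variables. A flipping-invariant distribution on at most three variables is determined by its pair correlations. So the chosen distributions are consistent, and form a point of $\widetilde{\mathbb L}_4$. The reverse inclusion follows by restriction. ∎

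**Theorem 12 (All equalities).**

*Proof.* The polytopes $\mathbb L_{r+1}$, $\mathbb U_r$ and $\mathbb L_r$ are the projections of $\widetilde{\mathbb L}^0_{r+2}$, $\widetilde{\mathbb L}_{r+1}$ and $\widetilde{\mathbb L}^0_{r+1}$.

*Equalities.* Lemma 11 gives $\mathbb U_3=\mathbb L_3=\mathbb U_2$. If $r$ is even and $n=r+1$, apply Theorem 5 at the odd level $r+1$ to the $r+2$ variables of $V^+$. It shows that $\mathbb U_r$ is the marginal polytope, and hence equals $\mathbb L_{r+1}$.

In the remaining cases we give a separating model, adding variables without potentials as needed.

*Strictness in part 1.* For $r\ne3$, Proposition 6 or Proposition 9 gives a model on $r+1$ variables with
$$\mathrm{LP}_r(M_0)>\mathrm{LP}_r(M_1)\ge\widetilde{\mathrm{LP}}_{r+1}(M^+).$$

*Strictness in part 2.* If $r$ is odd, let $M^+$ be the clique model of Proposition 6 on $r+2$ vertices of $V^+$, one of which is $0$. Then $\widetilde{\mathbb L}_{r+1}$ is not tight. However, $\widetilde{\mathbb L}^0_{r+2}$ is tight, because the clique is one of its clusters.

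If $r\ge4$ is even and $n\ge r+2$, take the uprooted model of Proposition 9 for level $r+1$, and exchange the labels $0$ and $1$. Then
$$\mathrm{LP}_{r+1}(M_0)<\mathrm{LP}_{r+1}(M_1)\le\widetilde{\mathrm{LP}}_{r+1}(M^+).\qquad∎$$

**Theorem 14 (Worst root against best root).**

*Proof.* The lower bounds are Propositions 6 and 9. The equality $\rho_3=1$ follows from Lemma 11 and (1).

For the upper bound, we may assume that $|V^+|\ge r+1$, since otherwise every rerooting is tight. Let $\mu\in\widetilde{\mathbb L}_r$. On each $(r+1)$-set $U$, define a distribution as follows. Choose $v\in U$ uniformly, draw the spins of $U\setminus\{v\}$ from $\mu$, and draw $s_v$ independently and uniformly.

This distribution is flipping-invariant. It gives $s_U$ moment zero, and for $A\subsetneq U$ it gives $s_A$ the moment
$$\Big(1-\frac{|A|}{r+1}\Big)\mathbb E_\mu s_A .$$
The latter does not depend on $U$, so these distributions form a point of $\widetilde{\mathbb L}_{r+1}$. Every potential of $M^+$ has $|A|=2$, and hence
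$$\widetilde{\mathrm{LP}}_{r+1}(M^+)\ge\frac{r-1}{r+1}\,\widetilde{\mathrm{LP}}_r(M^+).$$
Combining this with (1), for any roots $i$ and $j$,
$$\mathrm{LP}_r(M_j)\le\widetilde{\mathrm{LP}}_r(M^+)\le\frac{r+1}{r-1}\,\widetilde{\mathrm{LP}}_{r+1}(M^+)\le\frac{r+1}{r-1}\,\mathrm{LP}_r(M_i).\qquad∎$$
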